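# Simultaneous Matchings: A Simpler Proof of Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(X\cup D,E)$ be a bipartite graph and let $\mathcal F$ consist of $k$ subsets of $X$. A *simultaneous perfect matching* is an edge set whose restriction to each $C\in\mathcal F$ is a matching that covers $C$. Elbassioni, Katriel, Kutz and Mahajan proved that deciding its existence is NP-complete for every fixed $k\ge 2$. We give a simpler proof, in which the graph is read directly off a formula with at most three occurrences of each Boolean variable. The graph has maximum degree 3, which is best possible unless P = NP. For every fixed $k\ge2$, the same construction shows that the unweighted optimisation problem is APX-hard, and NP-hard to approximate within any constant factor above $474/475$.

## 1 Introduction

Bipartite matching is solvable in polynomial time, and constraint programming makes good use of this. Think of $X$ as a set of *variables*, of $D$ as a set of *values*, and of the neighbours of a variable as its *domain*. An *AllDifferent* constraint asks that certain variables receive distinct values, which is a matching problem [13]. Constraint programs often contain several such constraints on overlapping sets of variables [2]. Elbassioni, Katriel, Kutz and Mahajan [6] (journal version [10]) showed that two of them already make the problem NP-complete. In this paper we give a simpler proof of their theorem.

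We keep the problem names of [6].

**SIM-W-MATCH:**
*Input:* a bipartite graph $G=(X\cup D,E)$ with $E\subseteq X\times D$, non-negative edge weights, and a family $\mathcal F=\{X_1,\dots,X_k\}$ of *constraint sets* with union $X$.
*Feasible solution:* a set $M\subseteq E$ such that each $M\cap(X_i\times D)$ is a matching.
*Output:* a feasible solution of maximum weight. This weight is denoted by Opt.

**SIM-P-MATCH:**
*Input:* $G$ and $\mathcal F$, without weights.
*Feasible solution:* a set $M\subseteq E$ such that each $M\cap(X_i\times D)$ is a matching that covers $X_i$.
*Output:* whether a feasible solution exists.

SIM-MATCH is the first problem with unit weights. The second problem asks us to give every variable a value from its domain so that no value is repeated within a constraint set. To avoid a clash of terms, we call Boolean variables *atoms*.

The proof in [6] reduces from SET-PACKING. It designs a gadget through which occupying one value occupies two more, and it encodes each set by a chain of these gadgets. The simplest proof we know of is due to Madarasi [11, Lemma 1], who reduces from 3-dimensional matching and obtains graphs of maximum degree 4. For each element of the third class, he joins the triples containing it by a path of auxiliary variables, which leaves exactly one of these triples free. Counting then forces the other two classes to use the same free triples.

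What is left to simplify? Our reduction needs neither the paths nor the counting. Its variables are the clauses of a formula and the pairs of contradictory literal occurrences, and its correctness comes down to the disjointness of certain domains. Nor has the work moved into the source problem. That problem is obtained from 3-SAT in one sentence, which we include, whereas the textbook hardness proof for 3-dimensional matching needs three kinds of components of its own [7].

The ingredients are classical. Viewing satisfiability as a consistent choice of one occurrence per clause is Karp's idea [9], and the reduction to three occurrences is Tovey's [15]. Similar sparse systems of conflicts appear in hardness proofs for interval scheduling [14], [3, Lemma 2]. Shared variables block values for both constraint sets in [6] and [11] too. Our contribution is the observation that an atom with three occurrences has at most two conflicts, one for each constraint set.

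For $k=2$ the problem is also list colouring of a union of two cliques. A report by Jansen [8] is credited with the hardness of list colouring on graphs covered by two cliques (see [4, Lemma 18]), so the theorem may go back to it. We have not seen that report or the full text of [10], and our comparison is with the proofs in [6] and [11].

Section 2 proves the theorem for every fixed $k\ge2$ and determines the degree at which hardness begins. Section 3, which is not needed for that proof, derives APX-completeness for fixed $k\ge 2$ with the same construction.

## 2 NP-completeness of SIM-P-MATCH for $k\ge2$

**Theorem 1** ([6])**.** *For every fixed $k\ge2$, SIM-P-MATCH with $k$ constraint sets is NP-complete.*

**Proof.** A proposed solution can be checked in polynomial time. For hardness we reduce from the following problem.

**3-SAT(3):**
*Instance:* a CNF formula $\varphi$ in which each clause has one to three literals and each atom occurs at most three times.
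*Decision problem:* is $\varphi$ satisfiable?

This is NP-hard [15]: whenever an atom occurs $r>3$ times in a 3-SAT formula, replace its occurrences by new atoms $u_1,\dots,u_r$ and force these to be equal with the clauses $(\neg u_1\vee u_2),\ (\neg u_2\vee u_3),\ \dots,\ (\neg u_r\vee u_1)$.

Let the values be the occurrences of literals in $\varphi$. A *conflict* is a pair formed by a positive and a negative occurrence of the same atom. An atom occurs at most three times, so it has at most two conflicts. Colour the first red and the second green. Take one variable for each clause and one for each conflict, with the occurrences it contains as its domain, and put

$$
X_1=\{\text{clauses}\}\cup\{\text{red conflicts}\},\qquad
X_2=\{\text{clauses}\}\cup\{\text{green conflicts}\}.
$$

Distinct clauses have disjoint domains. So do distinct conflicts of the same colour, because they belong to different atoms. Thus all that $X_1$ and $X_2$ demand is that no conflict takes a value taken by a clause. The instance is therefore feasible if and only if we can pick one occurrence from each clause without picking both members of any conflict. This holds if and only if $\varphi$ is satisfiable: literals picked in this way can all be made true, and under a satisfying assignment we can pick a true literal from each clause.

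To reach exactly $k$ constraint sets, add sets that each consist of one new variable with a new value of its own. $\square$

**Graphs of small degree.** The instances just constructed have the smallest maximum degree at which the problem can be hard, unless P = NP.

**Proposition 1.** *For every fixed $k\ge2$, SIM-P-MATCH remains NP-complete on graphs of maximum degree 3. For arbitrary $k$, it is solvable in polynomial time if all variables have degree at most 2, and also if all values have degree at most 2.*

**Proof.** In the construction above, every domain has at most three elements, and every occurrence lies in one clause and at most two conflicts.

Suppose that all variables have degree at most 2, and take one atom for each edge. Feasibility says that each variable uses at least one of its edges and that certain pairs of edges are not used together. This is an instance of 2-SAT.

Suppose that all values have degree at most 2. If a value has two neighbours that lie in no common constraint set, give each of them a private copy of it instead. This preserves feasibility. Now no value can be used twice, so we only need an ordinary matching that covers $X$. $\square$

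## 3 APX-completeness

An *$\alpha$-approximation* is a feasible solution of weight at least $\alpha\cdot\mathrm{Opt}$.

### 3.1 Membership in APX for constant $k$

The following factor is from [6], and the polynomial dependence on $k$ is from [10]. We include a proof by the averaging method of [6] for completeness, and claim no novelty for it.

**Proposition 2.** *A $2/(k+1)$-approximation for SIM-W-MATCH can be found in time polynomial in the input size.*

**Proof.** Let $Y$ be the set of variables that lie in exactly one constraint set. The feasible solutions that use only variables of $X_i$ are the matchings on $X_i$. Those that use only variables of $Y$ are the unions of matchings on the disjoint sets $Y\cap X_i$. Weighted bipartite matching therefore finds a best solution on each of $X_1,\dots,X_k,Y$.

Every variable lies in at least two of these $k+1$ sets, so the restrictions of an optimal solution to them have total weight at least $2\,\mathrm{Opt}$. Hence one of the $k+1$ computed solutions has weight at least $2\,\mathrm{Opt}/(k+1)$. $\square$

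### 3.2 APX-hardness for $k\ge2$

We use two published results.

* **(A)** Maximising the number of satisfied clauses in an instance of 3-SAT(3) is APX-hard [1, Chapter 8].
* **(B)** Let $A,B,Z$ be disjoint sets and let $T\subseteq A\times B\times Z$, with every element in exactly two triples. Finding a largest set of pairwise disjoint triples is NP-hard to approximate within any constant factor above $94/95$ [5].

Madarasi [12, Theorem 3] derived the threshold $949/950$ for two constraint sets from (B). We follow his calculation with our smaller construction.

**Theorem 2.** *For every fixed $k\ge2$, SIM-MATCH with $k$ constraint sets is APX-hard, and it is NP-hard to approximate within any constant factor above $474/475$. Both statements hold on graphs of maximum degree 3.*

**Proof.** It suffices to use $X_1$ and $X_2$, since we can add constraint sets that each consist of one new variable with an empty domain.

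The construction of Section 2 applies to any finite set $D$ that is partitioned into "clauses" and carries red and green "conflicts" of size 2, provided that conflicts of the same colour are disjoint. Call $S\subseteq D$ a *selection* if it has at most one element in each clause and in each conflict. Let $\sigma$ be the largest size of a selection and $q$ the number of conflicts.

Given a selection $S$, assign each of its elements to its clause, and give each conflict a member outside $S$. This is a feasible solution of size $|S|+q$.

Conversely, let $M$ be feasible, let $S_0$ be the set of values taken by clauses, and let $b$ be the number of conflicts without a value. Then $|M|=|S_0|+q-b$. A conflict contained in $S_0$ has no value, so there are at most $b$ such conflicts. Deleting one member of each from $S_0$ leaves a selection $S$ with $|S|\ge |S_0|-b=|M|-q$. Together, the two directions give

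$$
\mathrm{Opt}=\sigma+q\qquad\text{and}\qquad \sigma-|S|\le \mathrm{Opt}-|M|.
$$

Whenever $q\le4\sigma$, we have $\mathrm{Opt}\le5\sigma$. The construction is then an L-reduction, and it turns an $\alpha$-approximation into a selection of size at least $(5\alpha-4)\sigma$. We apply it twice.

First take a formula as in (A), with $p$ clauses. Selections correspond to sets of clauses that can be satisfied together, as in Section 2. One of the two constant truth assignments satisfies at least half the clauses, so $\sigma\ge p/2$. An atom with $j\le3$ occurrences has at most $2j/3$ conflicts, so $q\le2p\le4\sigma$. This proves APX-hardness.

Now take an instance as in (B) and put $D=T$. Each element determines the pair of triples containing it. Use the pairs from $Z$ as clauses, those from $A$ as red conflicts, and those from $B$ as green conflicts. The selections are exactly the sets of pairwise disjoint triples, and $q=|A|+|B|=|T|$. A triple meets at most three others, so choosing greedily gives $\sigma\ge|T|/4$, and again $q\le4\sigma$. Finally, $5\alpha-4>94/95$ whenever $\alpha>474/475$.

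In both applications the graph has maximum degree at most 3. $\square$

**Corollary 1** ([6])**.** *For every fixed $k\ge2$, SIM-MATCH and SIM-W-MATCH with $k$ constraint sets are APX-complete.*
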